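# Gathering a self-organizing crowd with two external agents — The optimal local rate for the particle system and its mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the herding model of Burger, Pinnau, Roth, Totzeck and Tse, a few external agents act on a crowd of interacting individuals with inertia and friction in order to control its variance and its center of mass. We ask whether, given enough time, the variance can be driven to zero, how fast this can be done, and how many agents it takes.

For smooth radial potentials we determine the optimal local exponential rate explicitly. If it is positive, two arbitrarily slow agents with finite total kinetic energy realize every smaller rate, uniformly in the number of individuals. This requires that the crowd starts concentrated and nearly at rest, with the agents on opposite sides of it. No team of any size or speed achieves a larger rate, either for a crowd with a phase space density or uniformly over concentrated crowds of $N\ge 2D+1$ individuals in $\mathbb R^D$. The resulting threshold for gathering can lie far beyond the linear stability limit of any enclosure by resting agents. For a class of purely repulsive agents of bounded speed in dimension $D\ge2$, one agent never gathers a self-repelling crowd with a density, and there are parameters for which two agents succeed locally while three always fail.

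## 1. Introduction

Crowds whose members attract and repel each other are commonly described by second-order particle systems and, for many individuals, by Vlasov equations [9, 12]. Albi and Pareschi [4] coupled such crowds to a few external agents. Burger, Pinnau, Roth, Totzeck and Tse [1] took the velocities of these agents as controls, with dogs herding sheep as the guiding picture. Their cost functional combines the variance of the crowd, the distance of its center of mass from a destination, and the kinetic energy of the agents. On a fixed time interval, the mean-field limit of such problems is studied in [2, 3, 13]. The interval used in [1] is, as its authors point out, too short for the task to be completed.

Here we ask whether the task can be completed at all when the desired variance is zero, a choice suggested in [1]. Let $\alpha$ be the friction, let $\beta$ measure the short-range repulsion between individuals, and let $\Phi_2$ be the potential of the agents. For smooth radial potentials, the local answer is governed by the matrices $A(z)=(\alpha^2/4+\beta)I-\nabla^2\Phi_2(z)$ through the number

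$$
\gamma=\begin{cases}\dfrac\alpha2&\text{if some }A(z)\text{ has a negative eigenvalue},\\[2mm]
\dfrac\alpha2-\dfrac1D\displaystyle\inf_{z\in\mathbb R^D}\operatorname{tr}\sqrt{A(z)}&\text{otherwise}.\end{cases}\tag{1}
$$

Two agents on opposite sides of a concentrated, nearly resting crowd can gather it at the destination with any rate $0<\lambda<\gamma$ (Theorem 3.1). For crowds that are nondegenerate in phase space, neither more agents nor faster agents improve on $\gamma$ (Theorem 3.2). Under further assumptions, every odd team is strictly worse than a pair (Theorem 3.3).

Related questions have been treated in other models. For first-order dynamics, positive and negative confinement results are known [6, 7, 10], and the obstructions come from the divergence of the agents' field. With inertia the divergence no longer decides the matter, as Section 6 shows. Ko and Zuazua [16] prove controllability in a second-order model with one driver and one evader and treat larger herds numerically. Lama and di Bernardo [17] study how the number of herders scales with the number of diffusing targets. Happ, Jacob and Totzeck [14] compute decay rates for the center of mass under one linearly acting agent, whose control does not affect the variance. Kalise, Moschen and Pavliotis [15] obtain local stabilization at any prescribed rate for noisy first-order swarms, using actuators designed for the purpose. In the present model the actuators are prescribed, and we know of no earlier threshold or optimal rate for the variance.

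The proofs use two classical ideas. The upper bound adapts the Riccati argument of Osserman and Sarnak [20] and of Ballmann and Wojtkowski [5] for the entropy of geodesic flows. The strategy is a form of alternating-gradient focusing [11, 21]. That a scalar oscillator with long unstable phases can be stabilized by well-timed stable phases belongs to the theory of Hill's equation [19]; see also [18]. Our contribution is to show that these two mechanisms give exactly the same rate in the nonlinear crowd model, even for two agents that slow down so much that their total energy is finite.

Section 2 recalls the state systems, and Section 3 states the problem and the results. The upper bounds are proved in Section 4 and the control is constructed in Section 5. Section 6 evaluates the threshold in the plane, and Section 7 concludes.

## 2. Microscopic and Mean-Field State Systems

### 2.1. Microscopic Model

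Let $D\ge1$ and $\alpha>0$. As in [1], the $N$ individuals and the $M$ agents move in $\mathbb R^D$ according to

$$
\dot x_i=v_i,\qquad \dot v_i=-\frac1N\sum_{k\ne i}\nabla\Phi_1(x_i-x_k)-\frac1M\sum_{m=1}^M\nabla\Phi_2(x_i-d_m)-\alpha v_i,\qquad \dot d_m=u_m. \tag{2}
$$

A *control* is a locally square integrable function $\mathbf u=(u_1,\dots,u_M)$ on $[0,\infty)$. It is *admissible* if $|u_m|\le u_{\max}$ for all $m$. Throughout we assume:

**(A)** $\Phi_1,\Phi_2\in C^3(\mathbb R^D)$ are radial, their derivatives of orders one to three are bounded, and $\Phi_2$ is not constant.

We define $\beta$ by $\nabla^2\Phi_1(0)=-\beta I$, so that $\beta>0$ means repulsion at short range. We also write $\Phi_2(z)=\phi(|z|)$. For $|z|=r>0$, the matrix $\nabla^2\Phi_2(z)$ has the eigenvalue $\phi''(r)$ along $z$ and the eigenvalue $\phi'(r)/r$ on $z^\perp$.

**Remark 2.1.** Assumption (A) asks for more regularity than the corresponding assumption in [1]. The Morse potentials used in the computations there have a cusp at the origin and are covered only after smoothing.

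### 2.2. Mean-Field Model

A *crowd* is a compactly supported probability measure $\mu_0$ on $\mathbb R^{2D}$. It evolves by

$$
\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot\big((F-\alpha v)\mu_t\big)=0,\qquad
F(t,x)=-(\nabla\Phi_1*\rho_t)(x)-\frac1M\sum_{m=1}^M\nabla\Phi_2(x-d_m(t)),
$$

where $\rho_t$ is the spatial marginal of $\mu_t$. Thus $\mu_t$ is the image of $\mu_0$ under the characteristics

$$
\ddot X+\alpha\dot X=F(t,X). \tag{3}
$$

Since $\nabla\Phi_1(0)=0$, system (2) is the special case of an empirical measure.

#### 2.2.1. Remarks on Well-Posedness

By (A), equation (3) is a globally Lipschitz ODE in $C(\operatorname{supp}\mu_0,\mathbb R^{2D})$ and has a unique global solution (cf. [9, 12]). Once $F$ is known, (3) defines a $C^1$ flow on all of $\mathbb R^{2D}$ with Jacobian determinant $e^{-\alpha Dt}$. Since $F$ is bounded, the velocities in the crowd are bounded uniformly in time.

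### 2.3. Center of Mass and Relative Motion

We define the center of mass, the variance, the relative position and the spread by

$$
E=\int x\,d\rho_t,\qquad V=\int|x-E|^2d\rho_t,\qquad \xi=X-E,\qquad S=\max_{\operatorname{supp}\mu_0}\big(|\xi|+|\dot\xi|\big).
$$

The internal forces have mean zero, so

$$
\ddot E+\alpha\dot E=-\frac1M\sum_m\int\nabla\Phi_2(x-d_m)\,d\rho_t=-\frac1M\sum_m\nabla\Phi_2(E-d_m)+O(V). \tag{4}
$$

Next, consider the symmetric matrices

$$
A(z)=\Big(\frac{\alpha^2}4+\beta\Big)I-\nabla^2\Phi_2(z),\qquad \bar A(t)=\frac1M\sum_mA(E-d_m),\qquad B(t,x)=\frac{\alpha^2}4I+\nabla_xF(t,x).
$$

The Hessians of the potentials are Lipschitz, which gives

$$
\|B(t,x)-\bar A(t)\|\le C\big(|x-E(t)|+\sqrt{V(t)}\big). \tag{5}
$$

Consequently,

$$
\ddot\xi+\alpha\dot\xi=F(t,X)-\int F(t,\cdot)\,d\rho_t=\Big(\bar A(t)-\frac{\alpha^2}4I\Big)\xi+O(S^2). \tag{6}
$$

The constants in (4)–(6) depend only on the potentials.

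## 3. The Gathering Problem

Fix a destination $E_{\rm des}\in\mathbb R^D$ and weights $\sigma_i>0$. With desired variance zero, the cost functional of [1] is

$$
J_T=\frac1T\int_0^T\frac{\sigma_1}4V^2+\frac{\sigma_2}2|E-E_{\rm des}|^2+\frac{\sigma_3}{2M}|\mathbf u|^2\,dt .
$$

A control *gathers the crowd with rate* $\lambda\ge0$ if $\max\{|x-E_{\rm des}|:x\in\operatorname{supp}\rho_t\}$ tends to zero and is $O(e^{-\lambda t})$.

**Problem 1.** Determine the rates with which a crowd can be gathered and the number of agents that is needed.

We call the model *overdamped* if $A(z)\ge0$ for all $z$, and *oscillatory* otherwise. It is *strictly overdamped* if $A(z)\ge cI$ for all $z$ and some $c>0$. For positive semidefinite matrices we put

$$
g(B)=\frac\alpha2-\frac1D\operatorname{tr}\sqrt B .
$$

In the overdamped case, (1) then reads $\gamma=\sup_zg(A(z))$.

### 3.1. The Optimal Rate

**Theorem 3.1.** *Let $0<\lambda<\gamma$ and $u_{\max}>0$. Let $M$ be even, for instance $M=2$, and let $E_0,z_0\in\mathbb R^D$. There are $\delta,C>0$ with the following property. Suppose that $0<\varepsilon\le\delta$, that $\mu_0$ is supported within distance $\varepsilon$ of $(E_0,0)$, and that $|d_m(0)-E_0-(-1)^mz_0|\le\varepsilon$ for all $m$. Then there is an admissible control such that, for all $t\ge0$,*

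$$
S(t)\le C\varepsilon e^{-\lambda t},\qquad |E(t)-E_{\rm des}|\le Ce^{-\lambda t},\qquad\int_0^\infty|\mathbf u|^2\,ds\le C. \tag{7}
$$

*In particular, the crowd is gathered with rate $\lambda$, and $J_T=O(1/T)$. The constants do not depend on $\mu_0$, and hence not on $N$.*

The converse holds without any speed limit.

**Theorem 3.2.** *Let $M\ge1$, the initial positions of the agents, and the control be arbitrary.*

*(a) Let $\hat\mu$ be a crowd with mean zero whose support spans $\mathbb R^{2D}$, for instance a centered empirical measure of $N\ge2D+1$ points in general position. Let $\mu_0$ be its image under $\zeta\mapsto(E_0,0)+\varepsilon\zeta$. There are $c>0$ and, for each $T$, a number $\varepsilon_T>0$, all independent of the agents, such that*

$$
S(T)\ge c\,\varepsilon e^{-\gamma T}\qquad\text{for }0<\varepsilon\le\varepsilon_T .
$$

*Thus the first estimate in (7) fails for every $\lambda>\gamma$.*

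*(b) Let $\mu_0$ be absolutely continuous. If $V(t)=O(e^{-2\lambda t})$ with $\lambda>0$, then $\lambda\le\gamma$. If the model is strictly overdamped and $\gamma<0$, then the diameter of $\operatorname{supp}\rho_t$ does not tend to zero.*

*(c) Let $\mu_0$ have a density $f_0\in L^2$ and let $\gamma<0$. Assume that the friction is so large that*

$$
\nabla^2\Phi_1(x)+\nabla^2\Phi_2(z)\le\Big(\frac{\alpha^2}4-c_0\Big)I\qquad\text{for all }x,z\text{ and some }c_0>0. \tag{8}
$$

*Then there are $c,T_0>0$, independent of the agents, such that $J_T\ge c$ for all $T\ge T_0$.*

### 3.2. Teams of Odd Size

For odd $M$ we add the following assumption.

**(B)** $D\ge2$, $\phi''(r)>\phi'(r)/r$ for $r>0$, and $\phi'(r)\to0$ as $r\to\infty$.

Then $\phi'(r)/r$ increases strictly to zero, so the agents are purely repulsive. Examples are $\phi(r)=e^{-r^2/2}$ and $\phi(r)=e^{-\sqrt{1+r^2}}$. For $\beta>-\alpha^2/4$ let

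$$
\gamma_0=\frac\alpha2-\sqrt{\frac{\alpha^2}4+\beta},
$$

which is the linearized rate in the absence of agents.

**Theorem 3.3.** *Assume (B). Let $\mu_0$ be absolutely continuous, and suppose that an admissible control of $M$ agents gathers the crowd with rate $\lambda\ge0$.*

*(a) If $M=1$ and $\beta>-\alpha^2/4$, then $\lambda\le\gamma_0$. In particular, one agent cannot gather the crowd if $\beta>0$.*

*(b) If $M$ is odd, the model is strictly overdamped and $\gamma>\gamma_0$, then $\lambda\le\gamma_M$ for a number $\gamma_M<\gamma$ that depends only on $M,D,\alpha,\beta$ and $\Phi_2$.*

## 4. Necessary Conditions

### 4.1. A Volume Estimate

Let $|\cdot|_F$ be the Frobenius norm. For symmetric matrices $B\ge0$ and $Q>0$ we have

$$
\tfrac12\operatorname{tr}(Q+Q^{-1}B)-\operatorname{tr}\sqrt B=\tfrac12\big|Q^{1/2}-Q^{-1/2}B^{1/2}\big|_F^2\ge0. \tag{9}
$$

Hence $\operatorname{tr}\sqrt B$ is an infimum of affine functions of $B$, and $g$ is convex. On positive definite matrices $g$ is strictly convex, because equality in (9) forces $B=Q^2$. In particular,

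$$
g(\bar A(t))\le\gamma\qquad\text{in the overdamped case.} \tag{10}
$$

Fix $\Lambda>\alpha/2$ with $\Lambda^2>\alpha^2/4+\|\nabla^2\Phi_1\|_\infty+\|\nabla^2\Phi_2\|_\infty$. The next lemma is a perturbed version of the estimate in [5, 20].

**Lemma 4.1.** *Let $B(t)$ and $B_0(t)\ge0$ be continuous symmetric matrices on $[t_0,\infty)$. Let $q\in C^1$ satisfy $0<q<\alpha/2$ and $(\dot q+q^2)I<B<\Lambda^2I$. Then the solution of*

$$
\ddot W+\alpha\dot W=\Big(B-\frac{\alpha^2}4I\Big)W,\qquad W(t_0)=I,\quad\dot W(t_0)=0, \tag{11}
$$

*has positive determinant for all $t\ge t_0$, and*

$$
\frac1D\log\det W(t)\ge-\int_{t_0}^t\Big(g(B_0)+\frac{\|B-B_0\|}{2q}\Big)ds-\frac12\log\frac{2\Lambda}\alpha .
$$

*Proof.* Let $Q$ be the symmetric solution of $\dot Q=B-Q^2$ with $Q(t_0)=\frac\alpha2I$. We claim that $qI<Q<\Lambda I$. At a first time of failure, $Q$ would have a unit eigenvector $e$ with eigenvalue $q$ or $\Lambda$. In the first case $e\cdot Qe-q$ has positive derivative at that time, and in the second case $e\cdot Qe$ has negative derivative. Both are impossible, so the claim holds and $Q$ is global.

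The solution of $\dot W=(Q-\frac\alpha2I)W$ with $W(t_0)=I$ has positive determinant and solves (11). By (9),

$$
\frac d{dt}\Big(\log\det W+\frac12\log\det Q\Big)=\frac12\operatorname{tr}(Q+Q^{-1}B)-\frac{D\alpha}2\ge-Dg(B_0)-\frac{D\|B-B_0\|}{2q}.
$$

Integrate and use $\det Q\le\Lambda^D$. ∎

We use either a small constant for $q$ or the function $q_*(t)=(2t+4/\alpha)^{-1}$, which satisfies $\dot q_*+q_*^2=-q_*^2$.

To apply the lemma to the flow, fix a time $t_0$ and a velocity $b$. Let $\psi_t(x)$ be the position at time $t$ of the characteristic with state $(x,b)$ at time $t_0$. Then $D\psi_t(x)$ solves (11) with $B=B(t,\psi_t(x))$. Moreover,

$$
\psi_t(x)-\psi_t(x')=W(t)(x-x'), \tag{12}
$$

where $W$ solves (11) with $B$ equal to the mean of $B(t,\cdot)$ over the segment from $\psi_t(x')$ to $\psi_t(x)$. Wherever its hypotheses hold, the lemma therefore gives both the injectivity of $\psi_t$ and a lower bound for its Jacobian.

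### 4.2. The Bound in the Microscopic Setting

*Proof of Theorem 3.2(a).* Since $F$ is uniformly Lipschitz, $S(t)\le e^{Ct}S(0)$. Let $U$ be the propagator on $[0,T]$ of (6) without the remainder. By Duhamel's formula,

$$
(\xi,\dot\xi)(T)=\varepsilon U\zeta+O(\varepsilon^2)\qquad\text{for }\zeta\in\operatorname{supp}\hat\mu,
$$

with a constant that depends on $T$ and $\hat\mu$ but not on the agents. The support spans $\mathbb R^{2D}$, so $S(T)\ge c\varepsilon\|U\|-C_T\varepsilon^2$.

It remains to show that $\|U\|\ge ce^{-\gamma T}$. In the oscillatory case, $\|U\|\ge(\det U)^{1/(2D)}=e^{-\alpha T/2}$. In the overdamped case, apply Lemma 4.1 with $t_0=0$, $B=B_0=\bar A$ and $q=q_*$. Since $W(T)$ is a block of $U$, (10) gives $\|U\|\ge(\det W(T))^{1/D}\ge ce^{-\gamma T}$. ∎

### 4.3. The Bound in the Mean-Field Setting

We first pass from the variance to individual trajectories.

**Lemma 4.2.** *Let $\mu_0$ be absolutely continuous, let $V(t)=O(e^{-2\lambda t})$, and let $0<\lambda'<\lambda$. Then there are $C>0$ and a compact set $K\subset\operatorname{supp}\mu_0$ of positive Lebesgue measure such that $|\xi|+|\dot\xi|\le Ce^{-\lambda't}$ along all characteristics starting in $K$.*

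*Proof.* By Fubini's theorem, $e^{\lambda't}\xi\in L^2(0,\infty)$ for $\mu_0$-almost every initial state. By the first equality in (6), $f=\ddot\xi+\alpha\dot\xi$ satisfies $|f|\le C(|\xi|+\sqrt V)$. Hence $e^{\lambda't}f\in L^2(0,\infty)$ as well. Variation of constants and the linear independence of $1$ and $e^{-\alpha s}$ in $L^2(0,1)$ give

$$
|\xi(t)|+|\dot\xi(t)|\le C\big(\|\xi\|_{L^2(t,t+1)}+\|f\|_{L^2(t,t+1)}\big).
$$

Thus $\sup_te^{\lambda't}(|\xi|+|\dot\xi|)$ is finite $\mu_0$-almost everywhere. Its sublevel sets are closed. One of them has positive $\mu_0$-measure and therefore positive Lebesgue measure. ∎

**Proposition 4.3.** *Let $\mu_0$ be absolutely continuous, and assume one of the following:*

*(i) $\lambda>0$, $V(t)=O(e^{-2\lambda t})$, and $\bar A(t)\ge0$ for large $t$;*

*(ii) $\lambda=0$, $\operatorname{diam}\operatorname{supp}\rho_t\to0$, and $\bar A(t)\ge cI$ for large $t$ and some $c>0$.*

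*Then $\lambda\le\bar g:=\limsup_{t\to\infty}g(\bar A(t))$.*

*Proof.* In case (i), take $\lambda'$ and $K$ from Lemma 4.2 and put $q=q_*$. In case (ii), put $\lambda'=0$ and $K=\operatorname{supp}\mu_0$, and let $q<\min\{\alpha/2,\sqrt{c/2}\}$ be a positive constant.

In both cases, the characteristics starting in $K$ lie at time $t$ in a ball around $E(t)$ whose radius tends to zero and is $O(e^{-\lambda't})$. By (5), on this ball $\|B(t,\cdot)-\bar A(t)\|\le\eta(t)$ with $\eta(t)\to0$, and the decay is exponential in case (i). Hence $\eta/q\to0$. Moreover, there is $t_0$ such that, for $t\ge t_0$, we have $\bar A\ge0$ and $B(t,\cdot)>(\dot q+q^2)I$ on the ball.

The image $K'$ of $K$ at time $t_0$ has positive measure. By Fubini's theorem, there is a velocity $b$ for which $\Sigma=\{x:(x,b)\in K'\}$ has positive measure in $\mathbb R^D$. Apply Lemma 4.1 with $B_0=\bar A$. Since balls are convex, (12) shows that $\psi_t$ is injective on $\Sigma$. Furthermore, $\det D\psi_t\ge e^{-D\bar gt-o(t)}$ uniformly on $\Sigma$. The change of variables formula yields

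$$
|\Sigma|\,e^{-D\bar gt-o(t)}\le|\psi_t(\Sigma)|\le Ce^{-D\lambda't}.
$$

Thus $\lambda'\le\bar g$. In case (i), let $\lambda'\uparrow\lambda$. ∎

*Proof of Theorem 3.2(b).* In the overdamped case, both assertions follow from Proposition 4.3 and (10). In the oscillatory case, take $K$ from Lemma 4.2. Its image at time $t$ has measure $e^{-\alpha Dt}|K|$ and lies in a ball of radius $Ce^{-\lambda't}$ in $\mathbb R^{2D}$. Hence $\lambda'\le\alpha/2=\gamma$ for every $\lambda'\in(0,\lambda)$. ∎

### 4.4. A Lower Bound for the Cost Functional

*Proof of Theorem 3.2(c).* By (8), $B(t,x)\ge c_0I$ and $A(z)\ge c_0I$ everywhere. Lemma 4.1 therefore applies along all characteristics and all segments between them, with $t_0=0$, $B_0=\bar A$ and a constant $q$.

Let $W=\partial_xX(t;x,v)$ be the derivative with respect to the initial position. Integrating the estimate of the lemma against $f_0$ and using (5) and (10), we obtain

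$$
\frac1D\iint f_0\log\det W\,dx\,dv\ge|\gamma|t-C_1\int_0^t\sqrt V\,ds-C
$$

for some $C_1>0$.

Let $\mathcal B$ be a ball containing all initial velocities. For each $v$ the map $x\mapsto X(t;x,v)$ is injective, so

$$
\int_{\mathcal B}\int_{\mathbb R^D}e^{-|X-E|^2}\det W\,dx\,dv\le\pi^{D/2}|\mathcal B| .
$$

Jensen's inequality now gives

$$
\iint f_0\log\det W\le V(t)+\iint f_0\log f_0+\log\big(\pi^{D/2}|\mathcal B|\big).
$$

The entropy term is finite, since $f_0\in L^2$ has compact support. Combining the two bounds, we find

$$
|\gamma|t\le C_0+V(t)+C_1\int_0^t\sqrt V\,ds,
$$

with constants independent of the agents.

Put $\varkappa=(\frac1T\int_0^TV^2dt)^{1/4}$. Averaging over $t\in[0,T]$ gives $|\gamma|T/2\le C_0+\varkappa^2+C_1T\varkappa$. For $T$ larger than some $T_0$, this forces $\varkappa\ge|\gamma|/(4C_1)$. Finally, $J_T\ge\sigma_1\varkappa^4/4$. ∎

### 4.5. Balanced Configurations

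*Proof of Theorem 3.3.* Since $\phi'\to0$ and $\phi'''$ is bounded, also $\phi''\to0$. Hence $\nabla\Phi_2$ and $A$ extend continuously to the compact space $\mathbb R^D\cup\{\infty\}$. Call $(z_1,\dots,z_M)$ *balanced* if $\sum_m\nabla\Phi_2(z_m)=0$. The balanced configurations form a compact set.

All velocities are bounded, so the middle expression in (4) is bounded and Lipschitz in time. The same is then true of $\ddot E$. Since $E$ converges, two applications of Barbălat's lemma [8] (a convergent function with uniformly continuous derivative has derivative tending to zero) give $\dot E\to0$ and $\ddot E\to0$. By (4), every limit point of $(E-d_m)_{m=1}^M$ is balanced.

(a) For $M=1$ the balanced configurations are $0$ and $\infty$. By (B), $\phi''(0)\le0$, so

$$
A(0)\ge A(\infty)=(\alpha^2/4+\beta)I>0 .
$$

Proposition 4.3 applies and gives $\lambda\le g(A(\infty))=\gamma_0$.

(b) Proposition 4.3 gives $\lambda\le\gamma_M$, where

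$$
\gamma_M=\max_{\text{balanced}}\,g\Big(\frac1M\sum_mA(z_m)\Big)\le\gamma. \tag{13}
$$

Suppose that $\gamma_M=\gamma$, and take a maximizing configuration. By strict convexity, all $A(z_m)$ coincide and $g(A(z_m))=\gamma>\gamma_0$. Hence $z_m\notin\{0,\infty\}$.

By (B), the smallest eigenvalue of $\nabla^2\Phi_2(z_m)$ determines $|z_m|$, and the eigenspace of the largest eigenvalue is $\mathbb Rz_m$. Thus $z_m=\pm z_1$ for all $m$. But then $\sum_m\nabla\Phi_2(z_m)$ is an odd multiple of $\nabla\Phi_2(z_1)\ne0$, which is a contradiction. ∎

## 5. The Control Strategy

The agents stay near $E\pm z(t)$ for a path $z$ that is planned in advance and squeezes the crowd along one coordinate axis after another. A small common displacement, given in feedback form, stabilizes the center of mass.

### 5.1. The Planned Path

Fix $0<\lambda_1<\gamma$. Let $a_\parallel(r)$ and $a_\perp(r)$ be the radial and tangential eigenvalues of $A$ at distance $r$. Choose $L>0$ with $\nabla^2\Phi_2(Le_1)\ne0$ such that

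$$
a_\parallel(L)<0\quad\text{in the oscillatory case},\qquad g(A(Le_1))>\lambda_1\quad\text{in the overdamped case}.
$$

The first inequality can be met because $a_\perp(r)$ is the mean of $a_\parallel$ over $[0,r]$. The additional requirements on $L$ cost nothing, since the nonzero values of $\nabla^2\Phi_2(re_1)$ for $r>0$ are dense among all its values for $r\ge0$.

A *cycle* with parameters $\tau>0$ and $\theta\ge0$ consists of $D$ phases. In phase $i$, the point $z$ moves at constant speed from $0$ to $Le_i$ in time $\tau$, rests for time $\theta$, and returns to $0$ in time $\tau$. Along the whole cycle, $H(t)=\nabla^2\Phi_2(z(t))$ is diagonal. The substitution $y=e^{\alpha t/2}\xi$ therefore splits

$$
\ddot\xi+\alpha\dot\xi=\Big(A(z(t))-\frac{\alpha^2}4I\Big)\xi \tag{14}
$$

into scalar equations $\ddot y_i=a_i(t)y_i$. Here $a_i=a_\parallel(|z|)$ in phase $i$, and $a_i=a_\perp(|z|)$ in the other phases.

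Let $P_i\in SL_2(\mathbb R)$ be the propagator of the $i$-th equation over one cycle. The periodic extensions of the $a_i$ are time shifts of each other, so the $P_i$ are conjugate.

**Lemma 5.1.** *In the oscillatory case there is $C>0$ such that, for every $\tau>0$, some $\theta\le C(1+\tau)$ gives $P_i^2=-I$ for all $i$.*

*Proof.* Write the solution with $y_1(0)=0$ and $\dot y_1(0)=1$ as $(y_1,\dot y_1)=\varrho(\sin\vartheta,\cos\vartheta)$, with $\varrho>0$ and $\vartheta(0)=0$. Then

$$
\dot\vartheta=\cos^2\vartheta-a_1\sin^2\vartheta .
$$

Thus $|\dot\vartheta|\le C_1$, and $\vartheta$ crosses multiples of $\pi$ only upwards. During the rest in phase 1 we have $\dot\vartheta\ge c_1:=\min\{1,-a_\parallel(L)\}>0$.

The angle $\Theta(\theta)$ at the end of the cycle is continuous in $\theta$ and satisfies

$$
\Theta(0)\le2DC_1\tau,\qquad\Theta(\theta)\ge c_1\theta-\pi .
$$

On the interval $0\le\theta\le(2DC_1\tau+3\pi)/c_1$, it therefore takes two consecutive multiples of $\pi$ as values.

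If $\Theta=n\pi$, then $(0,1)$ is an eigenvector of $P_1$ with an eigenvalue of sign $(-1)^n$. As $\det P_1=1$, the trace has the same sign. Hence $\operatorname{tr}P_1=0$ for some $\theta$ in the interval. For this $\theta$ all $P_i$ have trace zero, and the Cayley–Hamilton theorem gives $P_i^2=-I$. ∎

Given a speed $\nu>0$, we build $z$ from consecutive *blocks* $k=1,2,\dots$. Block $k$ consists of two identical cycles with parameters

$$
\tau_k=\frac{Lk^2}\nu,\qquad\theta_k=\begin{cases}\text{the value from Lemma 5.1}&\text{in the oscillatory case},\\ k^3&\text{in the overdamped case}.\end{cases}
$$

Then $z(0)=0$ and

$$
|\dot z|\le\nu,\qquad\int_0^\infty|\dot z|^2dt=\sum_k\frac{4DL^2}{\tau_k}<\infty. \tag{15}
$$

**Lemma 5.2.** *Let $U(t,s)$ be the propagator of (14). There are $c>0$ and a nondecreasing function $\omega\ge0$ with $\omega(t)=o(t)$ as $t\to\infty$ such that, for $0\le s\le t$ and all $i$,*

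$$
\|U(t,s)\|\le e^{-\lambda_1(t-s)+\omega(t)},\qquad\int_s^tH_{ii}^2\ge c(t-s)-\omega(t).
$$

*Proof.* Block $k$ has length $\ell_k=2D(2\tau_k+\theta_k)$. This is of exact order $k^2$ in the oscillatory case and $k^3$ in the overdamped case. We claim that the propagator of $\ddot y_i=a_iy_i$ over block $k$ has norm at most

$$
\exp\big((\alpha/2-\lambda_1)\ell_k+o(\ell_k)\big). \tag{16}
$$

Note that $\alpha/2-\lambda_1>0$. In the oscillatory case the propagator is $-I$, so the claim holds.

In the overdamped case, a rest of length $\theta$ with coefficient $a\ge0$ contributes a factor of at most $C(1+\theta)e^{\theta\sqrt a}$. Each transit contributes at most $e^{C\tau_k}$. In one cycle, each coordinate meets $a_\parallel(L)$ during one rest and $a_\perp(L)$ during the other $D-1$. The norm over the block is therefore at most

$$
\exp\big(2\theta_k\operatorname{tr}\sqrt{A(Le_1)}+O(k^2)\big).
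$$

Since $\operatorname{tr}\sqrt{A(Le_1)}<D(\alpha/2-\lambda_1)$ and $2D\theta_k\le\ell_k$, this proves (16).

In the same way, the integral of $H_{ii}^2$ over block $k$ equals

$$
4\tau_k\int_0^1|\nabla^2\Phi_2(rLe_1)|_F^2\,dr+2\theta_k|\nabla^2\Phi_2(Le_1)|_F^2,
$$

which is at least $c\,\ell_k$ by the choice of $L$.

An interval $[s,t]$ consists of complete blocks and at most two remaining pieces. These pieces have length $o(t)$, uniformly in $s$, and the coefficients on them are bounded. The errors $o(\ell_k)$ also sum to $o(t)$. Returning from $y$ to $\xi$ gives both assertions. ∎

### 5.2. Transport and Feedback

*Proof of Theorem 3.1.*

*Step 1: transport to the destination.* First consider the point crowd $\delta_{(E_0,0)}$ with $d_m(0)=E_0+(-1)^mz_0$. It stays at rest as long as the two halves of the team move symmetrically about it. Choose a unit vector $e$ with $E_{\rm des}-E_0\in\mathbb Re$ and a radius $L_0>0$ with $\phi''(L_0)\ne0$. Move the agents slowly and symmetrically to $E_0\pm L_0e$.

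If $d_m=E-se+(-1)^mL_0e$, the force on a point crowd at $E$ is $-\chi(s)e$, where

$$
\chi(s)=\tfrac12\,e\cdot\big(\nabla\Phi_2((s+L_0)e)+\nabla\Phi_2((s-L_0)e)\big).
$$

Since $\chi(0)=0$ and $\chi'(0)=\phi''(L_0)\ne0$, the function $\chi$ is invertible near zero. Take a smooth path $E^*(t)$ along the segment from $E_0$ to $E_{\rm des}$ that is constant near both ends. If it is run slowly enough, then

$$
s=\chi^{-1}\big(-e\cdot(\ddot E^*+\alpha\dot E^*)\big),\qquad d_m=E^*-se+(-1)^mL_0e
$$

is well defined and gives an admissible control under which the point crowd follows $E^*$. Finally, move the agents slowly and symmetrically to $E_{\rm des}$.

Now apply this control, which has a fixed finite duration, to the actual initial data. By Gronwall's inequality, all individuals and agents stay within $C\varepsilon$ of the motion just described. It therefore suffices to treat the case $E_0=E_{\rm des}=0$ and $z_0=0$.

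*Step 2: the feedback.* Choose $\lambda<\lambda_1<\gamma$, and take the path of Section 5.1 with $\nu=u_{\max}/2$. With $c$ from Lemma 5.2, put $\kappa=\alpha/c$ and

$$
p=E+\frac{\dot E}\alpha,\qquad w=\alpha\kappa H(t)p,\qquad d_m=E-w+(-1)^mz(t)+(1-t)_+b_m. \tag{17}
$$

The vectors $b_m=O(\varepsilon)$ are chosen to match the initial positions. The closed loop is again a globally Lipschitz ODE.

Let $R=|p|+|E|+S$, so that $R(0)=O(\varepsilon)$. The function $\nabla\Phi_2$ is odd, $A$ is even, and $M$ is even. As long as $R\le1$, Taylor expansion in (4) and (6) therefore gives

$$
\dot p=-\kappa H^2p+r_1,\qquad\dot E=\alpha(p-E),\qquad\ddot\xi+\alpha\dot\xi=\Big(A(z(t))-\frac{\alpha^2}4I\Big)\xi+r_2, \tag{18}
$$

where $|r_1|+|r_2|\le C(R^2+\varepsilon\mathbf 1_{t\le1})$ uniformly over the crowd.

*Step 3: decay.* Put $\eta=\min\{\lambda_1-\lambda,\lambda_1/3\}$ and $\lambda'=\lambda_1-\eta$. Then $\lambda'\ge\lambda$ and $2\lambda'>\lambda_1$.

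Since $H$ is diagonal, Lemma 5.2 bounds the propagator of $\dot p=-\kappa H^2p$ by $e^{-\alpha(t-s)+\kappa\omega(t)}$. The equation for $E$ adds at most a factor $C(1+t-s)$, and $\lambda_1<\alpha$. Together with the bound on $U$, this shows that the linear part of (18) has a propagator of norm at most $Ce^{-\lambda_1(t-s)+\eta t}$.

Duhamel's formula now gives, as long as $R\le1$,

$$
e^{\lambda't}R(t)\le C_2\varepsilon+C_2\int_0^te^{\lambda_1s}R(s)^2\,ds .
$$

If $R(s)\le2C_2\varepsilon e^{-\lambda's}$ on $[0,t]$, the right-hand side is at most

$$
C_2\varepsilon+\frac{4C_2^3\varepsilon^2}{2\lambda'-\lambda_1}.
$$

For small $\delta$ this is less than $2C_2\varepsilon$, and $2C_2\varepsilon<1$. By continuity, $R(t)\le2C_2\varepsilon e^{-\lambda't}$ for all $t\ge0$. This proves the first two estimates in (7).

*Step 4: admissibility.* The matrix $H$ is bounded and Lipschitz in time. Differentiating (17) and using (18), we obtain

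$$
|u_m-(-1)^m\dot z|\le C\varepsilon e^{-\lambda t}\qquad\text{for almost every }t.
$$

By (15), the control has bounded total energy and is admissible for small $\delta$. None of the constants depends on $\mu_0$. Since $V\le S^2$, the bound on $J_T$ follows from (7). ∎

**Remark 5.3.** The feedback (17) observes only the center of mass and the mean velocity. The same law therefore serves for every $N$ and for the mean-field equation.

## 6. Explicit Results in the Plane

Fix $\alpha$ and $\Phi_2$ and let $\beta$ vary. The model is oscillatory exactly when $\beta<\sup\phi''-\alpha^2/4$. On the remaining range, $\gamma$ is continuous and decreases strictly to $-\infty$. Hence there is a threshold $\beta_*$ such that $\gamma>0$ if and only if $\beta<\beta_*$, and $\gamma<0$ for $\beta>\beta_*$.

For comparison, suppose that a collapsed crowd is held in equilibrium by agents at rest. Its linearization is $\ddot\xi+\alpha\dot\xi=(\beta I-\bar H)\xi$, where $\bar H$ is an average of Hessians of $\Phi_2$. This is asymptotically stable only if $\bar H>\beta I$. Whatever the number of agents, that requires

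$$
\beta<\beta_{\rm rest}:=\frac1D\sup\Delta\Phi_2 .
$$

**Proposition 6.1.** *For $D=2$,*

$$
\beta_*=\sup_{r>0}\Big\{\frac12\Big(\phi''+\frac{\phi'}r\Big)+h_\alpha\Big(\phi''-\frac{\phi'}r\Big)\Big\},\qquad
h_\alpha(s)=\begin{cases}s^2/(4\alpha^2),&|s|\le\alpha^2,\\ |s|/2-\alpha^2/4,&|s|\ge\alpha^2.\end{cases}
$$

*Proof.* We have $\gamma>0$ if and only if some $A(z)$ either has a negative eigenvalue or is positive semidefinite with $\operatorname{tr}\sqrt{A(z)}<\alpha$. Fix $z$, and let $\bar h\pm s/2$ with $s\ge0$ be the eigenvalues of $\nabla^2\Phi_2(z)$.

A negative eigenvalue occurs exactly for $\beta<\bar h+s/2-\alpha^2/4$. At the end of this range $\operatorname{tr}\sqrt{A(z)}=\sqrt s$, and the trace increases strictly with $\beta$. If $s<\alpha^2$, it reaches $\alpha$ at $\beta=\bar h+s^2/(4\alpha^2)$, where $A(z)$ has the eigenvalues $(\alpha/2\pm s/(2\alpha))^2$. Thus the condition holds at $z$ if and only if $\beta<\bar h+h_\alpha(s)$. ∎

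The term $h_\alpha$ is the gain due to inertia. It disappears as $\alpha\to\infty$.

### 6.1. Gaussian Agents

Let $\phi(r)=e^{-r^2/2}$. Then $\beta_{\rm rest}=e^{-2}\approx0.135$.

For $\alpha=1/2$, the radii in the first branch of $h_\alpha$ contribute at most $e^{-2}+1/16$. The maximum of $\phi''$ is attained at $r^2=3$, which lies in the second branch. Therefore

$$
\beta_*=2e^{-3/2}-\tfrac1{16}\approx0.384 .
$$

Two slowly moving agents thus overcome almost three times the repulsion at which every resting enclosure loses linear stability. In this example $\gamma=1/4$ for all $\beta<\beta_*$.

For $\alpha=2$, we have $\beta_*\ge e^{-2}$, and the model is strictly overdamped for all $\beta\ge0$. At $\beta=\beta_*$ we have $\gamma=0>\gamma_0$, so $\gamma_3<0$ by the proof of Theorem 3.3(b). By (13), $\gamma_3$ is continuous in $\beta$. For $\beta$ slightly below $\beta_*$, two agents therefore gather every crowd covered by Theorem 3.1, while three agents of bounded speed gather no absolutely continuous crowd.

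**Remark 6.2.** This parity effect depends on the factor $1/M$ in (2), which keeps the total strength of the team fixed. An odd team cannot divide that strength equally between two opposite positions.

### 6.2. Logarithmic Agents

Let $\phi(r)=-\frac12\log(1+r^2)$ and $\Phi_1=0$. Then

$$
\Delta\Phi_2=-\frac2{(1+r^2)^2}<0,\qquad\phi''-\frac{\phi'}r=\frac{2r^2}{(1+r^2)^2}.
$$

The force field of the agents has positive divergence everywhere, so in a first-order model every strategy would increase areas.

With inertia, the expression in Proposition 6.1 is at most

$$
\frac1{(1+r^2)^2}\Big(\frac{r^4}{\alpha^2(1+r^2)^2}-1\Big),
$$

with equality for large $r$. Hence $\gamma>0$ if and only if $\alpha<1$. For such friction, two of these agents gather a concentrated crowd exponentially fast in the setting of Theorem 3.1.

**Remark 6.3.** Some nondegeneracy of the crowd is needed in Theorem 3.2. If all individuals and agents move on one line through the destination, Theorem 3.1 applies with $D=1$. The threshold is then $\sup\phi''$, which exceeds the planar value for Gaussian agents with $\alpha=1/2$.

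## 7. Conclusions

For smooth radial potentials, (1) is the optimal local rate at which external agents can gather the crowd of [1]. This holds for the mean-field equation with absolutely continuous data and, in the sense of uniform estimates, for $N\ge2D+1$ individuals. Two slow agents suffice, and neither a larger team nor a higher speed improves the rate. For large friction and concentrated crowds with an $L^2$ density, the same threshold separates an optimal cost of size $O(1/T)$ from one that stays bounded away from zero.

The constructive result is local, and it lets the agents meet at the center of the crowd, which the smooth model permits. Widely spread crowds, singular potentials, robustness to timing errors and the exact rate for odd teams are not settled here.
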